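\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hA}{\hat{A}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\murow}{\mu_{\mathrm{row}}}
\newcommand{\mucol}{\mu_{\mathrm{col}}}

\title{Nearest Neighbors for Blind Regression:\\ A Short Proof of the Mean Squared Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the user-user fixed radius nearest neighbor estimator for a noisy, partially observed
$m\times n$ matrix drawn from a latent variable model. Li, Shah, Song and Yu bounded its mean squared
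error in terms of the probability that two rows are close. We give a short, self-contained proof of
their theorem. One deterministic inequality controls the bias, the variance and the case of an empty
neighborhood together, and its expectation is bounded by looking at one pair of rows at a time.
The original statement needs a correction: apart from the normalization of the noise, it omits a
logarithmic bias term, and we show by example that it is false without this term. The term costs at most
a factor $1+\varepsilon$ in the bias, so the rates derived from the theorem are unaffected. As a byproduct,
the estimator is consistent for every bounded measurable latent function once the sampling probability
$p$ satisfies $mp\to\infty$ and $np^2\to\infty$.
\end{abstract}

\begin{IEEEkeywords}
Blind regression, matrix estimation, latent variable model, collaborative filtering, nearest neighbor methods
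\end{IEEEkeywords}

\section{Introduction}

In matrix completion one sees noisy values of a random subset of the entries of a matrix $A$ and must
estimate all of $A$. User-user collaborative filtering estimates $A(u,i)$ by averaging column $i$ over the rows
whose observed entries resemble those of row $u$. The main theorem of Li, Shah, Song and Yu
\cite[Section IV-A]{LSSY} bounds the mean squared error (MSE) of this rule when $A(u,i)$ is an unknown
function of hidden row and column features. The obstacle to such a bound is that the estimator divides by
the number of selected rows, and the selections are noisy and dependent on one another.

\subsection{Our Contributions}

We remove this obstacle by changing the denominator. Let $S$ be the set of selected rows, and let $G$ be the
set of available rows that are truly close to the target row. We divide by $|S\cup G|$ instead of $|S|$ and pay a
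bounded price for each row of $G\setminus S$. The new denominator is at least $|G|$, which is binomial and does
not depend on the noisy comparisons. The numerator is a sum over rows, so the dependence between
the comparisons no longer matters. The proof consists of this inequality, one elementary tail bound for a
single pair of rows, and linearity of expectation. It needs no event on which all comparisons are accurate,
and no tail bound for the number of neighbors or the size of an overlap.

The theorem cannot be proved exactly as it is written in \cite{LSSY}, because in that form it is false
(Proposition \ref{prop:necessary}). We prove it for the same estimator and under the same hypotheses,
with the noise variance restored where it belongs and with one additional bias term $\Delta$.
Section \ref{sec:discussion} lists the differences and shows that each is necessary. Our bound also covers
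thresholds smaller than those allowed in \cite{LSSY}, which removes the factor $\log m$ from the condition
for consistency.

\subsection{Related Literature}

\subsubsection*{Blind Regression}
The framework was introduced in \cite{LLSS}; see also \cite{ChenShah}. The proof in
\cite[Appendix A]{LSSY} has five lemmas, which treat the bias, the variance and the empty neighborhood
separately. It uses Bernstein's inequality, binomial tail bounds for the overlaps and for the number of close
rows, and two union bounds. From it we keep the conditional bias-variance decomposition, the set $G$, and
the sub-exponential constant $K$.

\subsubsection*{Noisy Nearest Neighbors}
The shortest related argument that we know is that of Borgs, Chayes, Shah and Yu
\cite[Lemma 5.1]{BCSY}. It assumes that all estimated distances are accurate and that all latent
neighborhoods are well populated, and then applies a Chernoff bound to the number of observed neighbors.
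The two assumptions require separate concentration arguments. Yu \cite[Lemmas 5.1 and 5.2]{Yu}
conditions on similar events. In both works the uniform error of the distances enters the bias, so a term like
$\Delta$ is already present there. Guarantees for adaptive sampling and for two-sided neighborhoods
appear in \cite{Dwivedi} and \cite{SPD}, respectively; we do not treat those settings.

\subsubsection*{Classical Tools}
Using the reciprocal moment of a binomial variable in place of its tail is standard in regression with
observed features \cite[Lemma 4.1]{GKKW}. The truncation $z\le r+(z-r)_+$ is a familiar way to bound expected
maxima \cite{LaiRobbins}. Lemma \ref{lem:pair} follows the usual proof of Bernstein's inequality
\cite[Section 2.8]{Vershynin}. We prove what we use of these tools.

\subsection{Organization of the Paper}

Sections \ref{sec:setup} and \ref{sec:algorithm} recall the model and the estimator. Section \ref{sec:main}
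states the theorem and its implications, and Section \ref{sec:discussion} compares it with the original
statement. Appendix \ref{app:main} contains the whole proof of the theorem. The counterexample is in
Appendix \ref{app:example}.

\section{Setup}\label{sec:setup}

\subsection{The Model}
We work in the model of \cite{LSSY}. We write $[m]=\{1,\dots,m\}$, take $m,n\ge2$, and use natural logarithms.
The features, noise variables and mask entries below are mutually independent.

\subsubsection{Latent Variable Model}
Row features $x_1,\dots,x_m\sim\murow$ and column features $y_1,\dots,y_n\sim\mucol$ are drawn from Borel
probability measures on Polish spaces. The signal is $A(u,i)=f(x_u,y_i)$, where $f$ is measurable and $|f|\le B$.

\subsubsection{Noise}
Let $Z=A+N$. The entries of $N$ are i.i.d., have mean zero and variance $\nu$, and satisfy
$\|N(u,i)\|_{\psi_2}\le\sigma$ for some $\sigma>0$. Here $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$ is the
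sub-gaussian norm. In particular $\nu\le\sigma^2$.

\subsubsection{Masking}
The entries of $M$ are Bernoulli$(p)$ with $0<p\le1$, and $Z(u,i)$ is revealed exactly when $M(u,i)=1$.

\subsection{Problem Statement}
The task is to bound $\MSE(\hA)=\frac1{mn}\sum_{u,i}\E(\hA(u,i)-A(u,i))^2$. For the estimator below all
summands are equal by symmetry, so we consider only the entry $(1,1)$.

\section{Algorithm}\label{sec:algorithm}

The user-user fixed radius nearest neighbor algorithm of \cite{LSSY} has one parameter, a threshold $\eta$.
\begin{enumerate}
\item For each row $v$, form the overlap $O_v=\{j\ge2: M(1,j)=M(v,j)=1\}$ and the dissimilarity
\[
 D_v=\frac1{|O_v|}\sum_{j\in O_v}\big(Z(1,j)-Z(v,j)\big)^2,
 \qquad\text{with } D_v=\infty \text{ if } O_v=\emptyset .
\]
\item Select the rows $S=\{v\ge2: M(v,1)=1,\ D_v\le\eta\}$.
\item Return $\hA(1,1)=|S|^{-1}\sum_{v\in S}Z(v,1)$, or $0$ if $S=\emptyset$.
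\end{enumerate}
The pseudocode in \cite{LSSY}, unlike the text there, also allows $1\in S$. Our proofs cover both conventions.

The statistic $D_v$ is an estimate of $d(x_1,x_v)+2\nu$, where
\[
 d(x,x')=\|f(x,\cdot)-f(x',\cdot)\|_{L^2(\mucol)}^2\le4B^2 .
\]
The supply of close rows is measured by $\phi(x,r)=\murow\{x':d(x,x')\le r\}$.

\section{Main Results}\label{sec:main}

\subsection{Theorem Statement}

Define
\[
 K=\Big(\frac{2B}{\sqrt{\log2}}+2\sigma\Big)^2,\qquad \kappa=(n-1)p^2,\qquad \tau=K\sqrt{8/\kappa}.
\]
Informally, $\kappa$ is the expected overlap of two rows and $\tau$ is the accuracy of one dissimilarity. The theorem
says that the squared bias is at most $\eta-2\nu$ plus a logarithmic multiple of $\tau$, and that the variance is
controlled by the expected number of close rows observed in the target column.

\begin{theorem}[Main theorem of \cite{LSSY}, corrected]\label{thm:main}
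Let $\eta\ge\eta'\ge2\nu$, and put
\[
 \phi=\phi(x_1,\eta'-2\nu),\qquad H=\min\{1/\phi,\ m-1\},\qquad \Delta=\tau\sqrt{\log H}.
\]
With $b=4B^2+\nu$ and $\delta=\exp\big(-\min\{\eta-\eta',2K\}^2/\tau^2\big)$, we have
\begin{equation}\label{eq:general}
 \E\big[(\hA(1,1)-A(1,1))^2\,\big|\,x_1\big]
 \le(\eta-2\nu)+\Delta+\tau+\frac{2\nu}{mp\phi}+B^2e^{-(m-1)p\phi}+b\delta .
\end{equation}
In particular, suppose that $0<c\le1/8$ and
\begin{equation}\label{eq:threshold}
 \eta\ge\eta'+K\max\bigg(\sqrt{\frac{4\log(m-1)}{c\kappa}},\ \frac{4\log(m-1)}{c\kappa}\bigg).
\end{equation}
Then $\Delta\le\sqrt{2c}\,(\eta-2\nu)$ and, with $C=3$,
\begin{align}
 \E\big[(\hA(1,1)-A(1,1))^2\,\big|\,x_1\big]
 &\le(\eta-2\nu)+\Delta+CK\Big[\frac1{\sqrt\kappa}+e^{-c\kappa}\Big]
   +\frac{2\nu}{(m-1)p\phi}\nonumber\\
 &\quad+(B^2+\nu)\,e^{-(m-1)p\phi/8}
   +\big[\nu(m-1)+B^2\big]\Big[\frac1{(m-1)^2}+e^{-\kappa/8}\Big].\label{eq:original}
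\end{align}
Both bounds are read as $+\infty$ when $\phi=0$.
\end{theorem}

Averaging either inequality over $x_1$ gives a bound on $\MSE(\hA)$.

\subsection{Implications}

We check that the theorem yields the conclusions drawn in \cite{LSSY} for the three settings studied there.

\subsubsection{Finite Types}
The case $r=0$ of the next corollary is that of $k$ row types.

\begin{coro}\label{coro:finite}
Suppose that, up to a null set, the row space is partitioned into $k$ measurable cells, with $d\le r$ within each cell.
Let $\kappa\ge2$ and $\eta=2\nu+r+\tau\sqrt{\log\min(m,\kappa)}$. Then, for an absolute constant $C'$,
\[
 \MSE(\hA)\le r+C'K\bigg[\sqrt{\frac{\log\min(m,k\kappa)}{\kappa}}+\frac{k}{mp}\bigg].
\]
\end{coro}
\begin{proof}
Take $\eta'=2\nu+r$. Then $\phi$ is at least the mass of the cell of $x_1$, so $\E[1/\phi]\le k$, as in
\cite{LSSY}. Jensen's inequality gives $\E\Delta\le\tau\sqrt{\log\min(m,k)}$. Since $\log\kappa\le\kappa/2$, we have
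$\eta-\eta'\le2K$ and $\delta=1/\min(m,\kappa)$. Now average \eqref{eq:general}, using $e^{-z}\le1/z$ and $b\le K$.
\end{proof}

\subsubsection{Unit Cube, Lipschitz Latent Function}
The exponent $2/(s+2)$ below was obtained in \cite{LSSY} for the uniform measure.

\begin{coro}
Let $\murow$ be any probability measure on $[0,1]^s$, and let $f$ be $L$-Lipschitz in its first argument for the
Euclidean distance. If $\kappa\ge2$ and $mp\ge1$, then for a suitable $\eta$,
\[
 \MSE(\hA)\le C'K\sqrt{\frac{\log m}{\kappa}}+(4sL^2+C'K)\,(mp)^{-\frac2{s+2}} .
\]
\end{coro}
\begin{proof}
Apply Corollary \ref{coro:finite} to the $k=\ell^s$ cubes of side $1/\ell$, where
$\ell=\lfloor(mp)^{1/(s+2)}\rfloor$ and $r=sL^2/\ell^2$.
\end{proof}

\subsubsection{Polish Space}
Consistency requires neither a Lipschitz function nor a bounded diameter.

\begin{coro}
Fix $f$, $\murow$, $\mucol$ and the noise distribution. If $mp\to\infty$ and $np^2\to\infty$, then
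$\MSE(\hA)\to0$ for a suitable sequence of thresholds.
\end{coro}
\begin{proof}
Fix $r>0$. Since $L^2(\mucol)$ is separable, the row space splits into countably many measurable cells with
$d\le r$ within each. Hence $\phi(x_1,r)>0$ almost surely. For $\eta'=2\nu+r$ and $\eta=2\nu+2r$, the right side of
\eqref{eq:general} therefore tends to $2r$ almost surely. The left side is at most $b$, by \eqref{eq:R} below.
Thus $\limsup\MSE(\hA)\le2r$ by Fatou's lemma. Let $r$ tend to zero slowly enough.
\end{proof}

\section{Discussion}\label{sec:discussion}

The original statement (we refer to the arXiv text of \cite{LSSY}) assumes \eqref{eq:threshold} and has unspecified
absolute constants $C,c$. It is obtained from \eqref{eq:original} by three changes:\footnote{The display in
\cite{LSSY} also averages the two terms containing $\phi$ over $x_1$, although its left side is conditional on $x_1$.
We follow the appendix of \cite{LSSY}, where these averages are absent. Proposition \ref{prop:necessary}
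applies with or without them.}
\begin{enumerate}
\item[(i)] write $\sigma^2$ for $\nu$ in $\eta-2\nu$, in $\eta'-2\nu$ and in the condition $\eta'\ge2\nu$;
\item[(ii)] write $1$ for the other three occurrences of $\nu$;
\item[(iii)] delete $\Delta$.
\end{enumerate}

\subsection{Normalization of the Noise}

Item (i) is a matter of notation, since \cite{LSSY} uses $\sigma^2$ for the variance as well as for the squared
sub-gaussian bound. In these places it has to mean the variance. Indeed, take no noise, $\sigma=p=1$, and two
equally likely row types with $f=1/2$ and $f=-1/2$. For $\eta'=2$, $\eta\downarrow2$ slowly and $m=n\to\infty$,
every row is selected and the MSE tends to $1/4$, whereas a bound starting with $\eta-2\sigma^2$ would tend to zero.

For item (ii), the proof in \cite{LSSY} carries a factor $C\sigma^2$ that is missing from the statement. If
$\nu\le1$, our terms are no larger than the original ones. For large $\nu$ the factor is needed. Take $f=0$, $B=0$,
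$p=1$, $m=3$, $\eta'=2\nu$ and $\eta=2\nu+1$. As $n\to\infty$ the limiting MSE is at least $\nu/3$, while the
bound with change (ii) has a limit below $4$.

\subsection{The Additional Bias Term}

The term $\Delta$ is small. If $\phi$ is at least a fixed constant, it can be absorbed into $CK/\sqrt\kappa$.
In general, for any $0<\varepsilon\le1/2$, the choice $c=\varepsilon^2/2$ lets us delete $\Delta$ from
\eqref{eq:original} at the price of multiplying the first term by $1+\varepsilon$. One cannot take $\varepsilon=0$.

\begin{prop}\label{prop:necessary}
Fix any $C,c>0$. For all large $n$ there is a noiseless instance with finitely many types that satisfies
\eqref{eq:threshold}, and in which
\[
 \MSE(\hA)\ge\eta+\Big(\frac12-o(1)\Big)\sqrt{\frac{\log n}{n}} .
\]
In this instance, uniformly in $x_1$, we have $\Delta=\Theta\big(\sqrt{(\log n)/n}\big)$, and the right side of
\eqref{eq:original} without $\Delta$ is $\eta+O(n^{-1/2})$, whether or not changes (i) and (ii) are made.
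\end{prop}

The gap in \cite{LSSY} is in Step 2 of the second lemma of its Appendix A, where a tail bound for a fixed row is
applied to the farthest selected row. Selection favors rows whose dissimilarity happens to be too small. When
close rows are rare, such rows can make up nearly all of $S$.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Outline of the Proof}

We bound the error of one dissimilarity, derive the deterministic inequality \eqref{eq:key}, and take its
expectation. Throughout, $x_1$ is fixed with $\phi>0$. We write $d_v=d(x_1,x_v)$, and $\cF$ denotes the
$\sigma$-field generated by the row features and the first column of $M$.

\subsection{Upper Bounding the Error of One Dissimilarity}

\begin{lemma}\label{lem:pair}
For $v\ge2$, $0\le t\le2K$ and either choice of sign,
\[
 \Prob\big(\pm(D_v-d_v-2\nu)\ge t\,\big|\,\cF\big)\le e^{-t^2/\tau^2}.
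\]
\end{lemma}
\begin{proof}
Condition on $\cF$. The variables $Y_j=(Z(1,j)-Z(v,j))^2$, $j\ge2$, are i.i.d.\ with mean $\mu=d_v+2\nu$ and are
independent of $M$. The triangle inequality gives $\|Z(1,j)-Z(v,j)\|_{\psi_2}\le2B/\sqrt{\log2}+2\sigma$, that is,
$\E e^{Y_j/K}\le2$. For $|\theta|\le1$ and $z\ge0$, comparing power series shows that
$e^{\theta z}\le1+\theta z+\theta^2(e^z-1)$. Hence
\[
 \E e^{\theta Y_j/K}\le1+\theta\mu/K+\theta^2\le e^{\theta\mu/K+\theta^2}.
\]
Take $\theta=\pm t/(2K)$. Given $M$, Markov's inequality for $\exp\big(\theta\sum_{j\in O_v}(Y_j-\mu)/K\big)$ bounds
the probability in question by $e^{-\theta^2|O_v|}$. This bound holds trivially if $O_v=\emptyset$. Finally,
$|O_v|\sim\Bin(n-1,p^2)$ and $e^{-\theta^2}\le1-\theta^2/2$, so
\[
 \E e^{-\theta^2|O_v|}\le(1-p^2\theta^2/2)^{n-1}\le e^{-\kappa\theta^2/2}=e^{-t^2/\tau^2}.\qedhere
\]
\end{proof}

\subsection{Upper Bounding the MSE}

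\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: Changing the denominator.}
The set $S$ does not depend on $y_1$ or on the noise in column $1$. Average the squared error over these variables
only. The noise is centered and independent, so by Jensen's inequality the result is at most
\begin{equation}\label{eq:R}
 R=\frac{\nu+\sum_{v\in S}d_v}{|S|},\qquad\text{with } R=B^2 \text{ if } S=\emptyset .
\end{equation}
It suffices to bound $\E R$. Note that $R\le b$ always. Put $r=\eta-2\nu+\Delta$ and
\[
 G=\{v\ge2: M(v,1)=1,\ d_v\le\eta'-2\nu\},\qquad g=\max(1,|G|),\qquad X=\sum_{v\in S}(d_v-r)_+ .
\]
Then
\[
 |S\cup G|\,R=|S|\,R+|G\setminus S|\,R\le\big(\nu+r|S|+X\big)+b\,|G\setminus S| .
\]
If $S\cup G\neq\emptyset$, divide by $|S\cup G|\ge\max(|S|,g)$. Otherwise $R=B^2$. In both cases
\begin{equation}\label{eq:key}
 R\le r+B^2\,\Ind(G=\emptyset)+\frac{\nu+X+b\,|G\setminus S|}{g}.
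\end{equation}

\textbf{Step 2: The numerator.}
Condition on $\cF$, which determines $G$ and the number $W=\sum_{v\ge2}M(v,1)$. A row $v\in G$ is left out of $S$
only if $D_v-d_v-2\nu>\eta-\eta'$. By Lemma \ref{lem:pair},
\[
 \E\big[\,|G\setminus S|\,\big|\,\cF\big]\le\delta g .
\]
A row with $z=d_v-r>0$ enters $S$ only if $M(v,1)=1$ and $D_v-d_v-2\nu\le-(\Delta+z)$. Since $\Delta+z\le d_v\le K$,
Lemma \ref{lem:pair} bounds its expected contribution to $X$ by
\[
 z\,e^{-(\Delta+z)^2/\tau^2}\le\frac{z\,e^{-z^2/\tau^2}}{H}\le\frac{\tau}{2H},
\]
where we used $e^{z^2/\tau^2}\ge1+z^2/\tau^2\ge2z/\tau$. Thus $\E[X\,|\,\cF]\le\tau W/(2H)$, and \eqref{eq:key} gives
\begin{equation}\label{eq:mean}
 \E R\le r+B^2\,\Prob(G=\emptyset)+\nu\,\E\frac1g+\frac{\tau}{2H}\,\E\frac Wg+b\delta .
\end{equation}

\textbf{Step 3: The denominator.}
For $\xi\sim\Bin(k,q)$,
\[
 \E\frac1{\max(1,\xi)}\le\E\frac2{1+\xi}=2\int_0^1(1-q+qz)^k\,dz\le\frac2{(k+1)q}.
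\]
As $|G|\sim\Bin(m-1,p\phi)$, we get $\E[1/g]\le2/(mp\phi)$ and $\Prob(G=\emptyset)\le e^{-(m-1)p\phi}$. Given $W$, we have
$|G|\sim\Bin(W,\phi)$, so $\E[W/g]\le\min(2/\phi,\,m-1)\le2H$. Substituting in \eqref{eq:mean} proves \eqref{eq:general}.

\textbf{Step 4: The original form.}
Condition \eqref{eq:threshold} gives $\eta-\eta'\ge\tau\sqrt{\log(m-1)/(2c)}$. Therefore
$\Delta\le\sqrt{2c}\,(\eta-2\nu)$ and $\delta\le(m-1)^{-4}+e^{-\kappa/2}$. Since $b\le K$, for $m\ge3$ we obtain
\[
 b\delta\le\frac{B^2+\nu}{(m-1)^2}+Ke^{-c\kappa}.
\]
For $m=2$, the set $G\setminus S$ is nonempty only if $S\subseteq\{1\}$, and then $R\le B^2+\nu$. So Steps 1--3 hold with
$B^2+\nu$ in place of $b$, and the same estimate applies. Together with $\tau\le3K/\sqrt\kappa$, this turns
\eqref{eq:general} into \eqref{eq:original}.
\end{proof}

\section{Proof of Proposition \ref{prop:necessary}}\label{app:example}

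This appendix is not needed for Theorem \ref{thm:main}. We use two standard facts. By Hoeffding's inequality, a sum of at
most $n$ independent centered variables in $[-1,1]$ exceeds $t$ in absolute value with probability at most
$2e^{-t^2/(2n)}$. Also, for integers $0\le j\le k$ with $k\ge1$,
\begin{equation}\label{eq:types}
 2^{-k}\binom kj\ge\frac{e^{-k\,\mathrm{KL}(j/k\,\|\,1/2)}}{k+1}\ge\frac{e^{-(2j-k)^2/k}}{k+1},
\end{equation}
where $\mathrm{KL}$ is the binary relative entropy. The first inequality is \cite[Theorem 11.1.4]{CoverThomas}, and the second
follows from $\log z\le z-1$.

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
\textbf{Step 1: The instance.}
Let $p=1/2$, $N=0$, $\sigma=1/n$, $J=n^{31}$ and $m=n^{32}+1$. A column feature $y=(y^1,\dots,y^J)$ has independent
coordinates, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. A row has type $0$ with
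probability $1/n$, and otherwise has a uniform type in $[J]$. Set $f(0,y)=0$ and $f(a,y)=y^a$ for $a\in[J]$. Then $B=1$,
and $d(a,0)=1/2$ and $d(a,a')=1$ for distinct $a,a'\in[J]$. Choose
\[
 w=\big\lceil\sqrt{n\log n}\,\big\rceil,\qquad \eta=\frac12-\frac w{2n},\qquad \eta'=2\sigma^2 .
\]
Condition \eqref{eq:threshold} holds for large $n$. With or without change (i), $\phi$ is the mass of the type of row $1$,
so $1/(2J)\le\phi\le1/n$ and $(m-1)p\phi\ge n/4$. The assertions about $\Delta$ and about the right side of
\eqref{eq:original} follow.

\textbf{Step 2: Rows of type $0$ dominate $S$.}
Condition on $x_1=a\in[J]$. Suppose that row $1$ has $k_0$ observed zeros and $k_1$ observed nonzeros in the columns
$j\ge2$, and let $k=k_0+k_1$. By Hoeffding's inequality, $k\ge n/3$ and $|k_1-k_0|\le w$ with probability
$1-O(n^{-1/2})$. Fix column features and a mask for row $1$ with these properties. The other rows are then i.i.d.

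The overlap of row $1$ with a row of type $0$ contains $V_0\sim\Bin(k_0,1/2)$ of the zeros and, independently,
$V_1\sim\Bin(k_1,1/2)$ of the nonzeros. The dissimilarity is $V_1/(V_0+V_1)$, which is at most $\eta$ if $V_0-V_1=w$.
Since $V_0+k_1-V_1\sim\Bin(k,1/2)$, inequality \eqref{eq:types} with $j=k_1+w$ shows that this event has probability at least
$n^{-1}e^{-27w^2/n}\ge n^{-29}$ for large $n$.

The number of rows of type $0$ in $S$ is therefore binomial with mean at least $n^2/2$. The number of rows $v\ge2$ of type
$a$ is binomial with mean at most $n$. By Chebyshev's inequality, with probability $1-O(1/n)$ the first number is at least
$n^2/4$ and the second is at most $2n$.

\textbf{Step 3: The error.}
Now condition only on $x_1=a$. By Lemma \ref{lem:pair} with $t=1/2$, the probability that $S$ contains a row of any type other
than $0$ and $a$ is at most $me^{-1/(4\tau^2)}=O(1/n)$. Hence $|\hA(1,1)|=O(1/n)$ with probability $1-O(n^{-1/2})$. Since
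$|\hA(1,1)|\le1$ and $|A(1,1)|\le1$ always,
\[
 \E\big(\hA(1,1)-A(1,1)\big)^2\ge\E A(1,1)^2-2\,\E|\hA(1,1)|\ge\frac12-O(n^{-1/2}).
\]
Finally, $x_1\in[J]$ with probability $1-1/n$, so $\MSE(\hA)\ge\eta+w/(2n)-O(n^{-1/2})$.
\end{proof}

\end{document}
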